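# LEARNING FINITELY ADDITIVE PROBABILITIES: AN ELEMENTARY IMPOSSIBILITY PROOF FOR COUNTABLE CLASSES AND SEPARABLE VČ CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stinchcombe [14] states that if μ is purely finitely additive and $\mathcal C$ is countable or a Vapnik-Červonenkis (VČ) class, then $2^{2^\omega}$ probabilities agree with μ on the field generated by $\mathcal C$ while giving full mass to μ-null sets. We give an elementary proof for countable classes, and for VČ classes that have a countable pointwise dense subclass. The unrestricted statement cannot be proved in ZFC, if ZFC is consistent: under the continuum hypothesis, a VČ class of Borel sets determines a purely finitely additive probability uniquely. If instead there is a Luzin set of cardinality $\aleph_{\omega+1}$, the statement holds for all VČ classes, provided that the space is a countable union of μ-null sets, as the proof in [14] assumes.

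> "Contrariwise," continued Tweedledee, "if it was so, it might be; and if it were so, it would be; but as it isn't, it ain't. That's logic." (Lewis Carroll, *Through the Looking Glass*)

*Key words and phrases.* Finitely additive probabilities, VČ classes, continuum hypothesis, Luzin sets.

## 1. Introduction

An observer who knows the probability of every event in a class $\mathcal C$ may still not know where the probability is located. The main theorem of Stinchcombe [14] asserts that this always happens when the probability is purely finitely additive and $\mathcal C$ is countable or a VČ class.

We prove the countable half of that theorem at full strength, in a few paragraphs. For the VČ half we fall short of the original statement, and necessarily so: the argument in [14] has a gap, and the statement is false under the continuum hypothesis. We prove this half in two ways, once with a standard separability condition on $\mathcal C$, and once for arbitrary VČ classes with an extra axiom of set theory and the working definition of pure finite additivity used in [14].

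**1.1. Null Sets.** Let $\mathcal X$ be a σ-field of subsets of $X$. The set $\Delta^{fa}$ of finitely additive probabilities on $\mathcal X$ is closed in $[0,1]^{\mathcal X}$, and hence compact. Given $\mu\in\Delta^{fa}$, a set $N\in\mathcal X$ is **null** if $\mu(N)=0$.

We call μ **purely finitely additive** if for each $\epsilon>0$ there are $E_n\downarrow\varnothing$ in $\mathcal X$ with $\mu(E_n)\ge 1-\epsilon$ for all $n$. We call it **strongly finitely additive** if this is possible with $\epsilon=0$, that is, if $X$ is a countable union of null sets. The first definition is the one in [14, §1]. That paper treats the two as equivalent and works with the second in its §§2 and 4. Example 2.C explains why we keep them apart.

**1.2. VČ Classes and Separability.** The **traces** of $\mathcal C$ on a set $s$ are the sets $C\cap s$, $C\in\mathcal C$. The set $s$ is **shattered** if all its subsets are traces. The class $\mathcal C$ is a **VČ class** if, for some $d$, no set of $d+1$ points is shattered. It is **separable** if some countable $\mathcal C_0\subset\mathcal C$ has the same traces as $\mathcal C$ on every finite set.

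**Example 1.A.** *The classes of half-spaces, boxes and balls in $\mathbb R^n$ are separable VČ classes: take rational parameters. Every class on a countable $X$ is separable. So is every universally separable class, meaning one whose members are pointwise limits of sequences from a countable subclass. Universal separability is a customary measurability condition in learning theory* [3].

**1.3. Indeterminacy.** Write $\mathcal F^\circ(\mathcal C)$ for the field generated by $\mathcal C\subset\mathcal X$, and put
$$M(\mu)=\{\mu'\in\Delta^{fa}:\mu'(E)=\mu(E)\text{ for all }E\in\mathcal F^\circ(\mathcal C)\}.$$
The first result is Theorem 1 of [14] with the word "separable" added. It is a theorem of ZFC, the usual axioms of set theory.

**Theorem 1.** *Let μ be purely finitely additive, and let $\mathcal C\subset\mathcal X$ be countable or a separable VČ class. Then $M(\mu)$ is compact and convex. It has at least $2^{2^\omega}$ purely finitely additive members μ′, each satisfying $|\mu(A)-\mu'(A)|=1$ for at least $2^\omega$ sets $A$.*

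Say that μ is **non-atomic** if each $A\in\mathcal X$ has measurable subsets of every mass in $[0,\mu(A)]$.

**Corollary 1.1.** *If μ in Theorem 1 is also non-atomic, these μ′ can be chosen so that, for every $a\in(0,1]$, $|\mu(A)-\mu'(A)|=a$ for at least $2^\omega$ sets $A$.*

A **Luzin set** is an uncountable subset of $\mathbb N^{\mathbb N}$ that meets each meager set in a countable set. Adding $\aleph_{\omega+1}$ Cohen reals to a model of ZFC produces one of cardinality $\aleph_{\omega+1}$ (see [9]).

**Theorem 2.** *If there is a Luzin set of cardinality $\aleph_{\omega+1}$, then the conclusion of Theorem 1 holds for every VČ class $\mathcal C\subset\mathcal X$ and every strongly finitely additive μ.*

**Theorem 3.** *Assume the continuum hypothesis. On $[0,1]$ with its Borel σ-field there are a VČ class $\mathcal C$ and a strongly finitely additive μ with $M(\mu)=\{\mu\}$. Moreover, for each countably additive probability $P$, a single $P$-null set contains all but countably many members of $\mathcal C$.*

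Assuming that ZFC is consistent, these results compare with [14] as follows.

(a) Under either definition in §1.1, the unrestricted theorem of [14] is not provable in ZFC.

(b) Under the definition used in its proof, that theorem is independent of ZFC.

(c) The argument in [14] uses a compactification of $X$, the disjoint refinement lemma, the Choquet-Bishop-de Leeuw theorem and uniform entropy bounds. Our proof of Theorem 1 quotes only Tychonoff's theorem, the number of ultrafilters on $\mathbb N$, and Sauer's lemma.

Theorem 3 is proved in §2. The other results are proved in §4, which can be read independently of §§2 and 3.

## 2. Examples

**2.1. The Gap.** The proof of [14, Lemma 4.5] takes a subclass $\mathcal C_0$ that is dense in $\mathcal C$ for the pseudo-metric $\mu(C\Delta C')^{1/2}$. It infers that a μ′ agreeing with μ on $\mathcal C_0$ agrees with μ on $\mathcal C$. But sets that are close for μ need not be close for μ′.

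**Example 2.A.** *Let $\mathcal C=\{[0,a]:a\in[0,1]\}$, and let $\mathcal C_0$ be the subclass with $a$ rational. Fix an irrational $z\in(0,1)$, strictly monotone sequences $a_n\uparrow z$ and $b_n\downarrow z$ in $[0,1]$, and a free ultrafilter $\mathbb U$ on $\mathbb N$. Put $\mu(A)=\lim_{\mathbb U}1_A(a_n)$ and $\mu'(A)=\lim_{\mathbb U}1_A(b_n)$. Then $\mathcal C_0$ is dense in the above sense, and $\mu=\mu'$ on $\mathcal C_0$. Yet $\mu([0,z])=1$ and $\mu'([0,z])=0$.*

**2.2. Determinacy Examples.** The next example proves Theorem 3.

**Example 2.B.** Assume the continuum hypothesis. List the Borel subsets of $[0,1]$ as $A_\gamma$, and the countably additive Borel probabilities as $P_\gamma$, for $\gamma<\omega_1$. Identify each ordinal with the set of its predecessors. The letters $s,t$ denote finite subsets of $\omega_1$. When γ exceeds every element of $s$, write $s\gamma$ for $s\cup\{\gamma\}$.

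We use two facts about a Cantor set $K\subset[0,1]$. First, every uncountable Borel subset of $K$ contains a Cantor set [8, Theorem 13.6], which can be shrunk to be nowhere dense in $K$. Second, for each β, $K$ has a dense $G_\delta$ subset that is $P_\beta$-null. To find one, apply outer regularity to a countable dense subset of $K$ containing no atom of $P_\beta$.

*A tree of Cantor sets.* Let $K_\varnothing$ be any Cantor set. Given $K_s$, fix a $P_\beta$-null dense $G_\delta$ subset $R_{s,\beta}$ of $K_s$ for each β. By recursion on γ, choose a Cantor set
$$K_{s\gamma}\subset\bigcap_{\beta\le\gamma}R_{s,\beta}\setminus\bigcup_{\beta<\gamma}K_{s\beta}\tag{1}$$
that is nowhere dense in $K_s$ and lies inside $A_\gamma$ or inside $A_\gamma^c$. The union is over those β for which $s\beta$ is defined. The choice is possible because the right side of (1) is Borel and comeager in $K_s$, hence uncountable.

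Thus $K_t\subset K_s$ if $s$ is an initial segment of $t$, and $K_s\cap K_t=\varnothing$ if neither is an initial segment of the other.

*The class.* We declare certain finite sets **good**, beginning with $\varnothing$. At stage γ, suppose that every finite subset of γ lies in a good subset of γ. Since γ is countable, there are good sets $s_1\subseteq s_2\subseteq\cdots$ with union γ. Pass to a subsequence for which the sets $K_{s_n\gamma}$ all lie in $A_\gamma$ or all lie in $A_\gamma^c$. Declare the sets $s_n\gamma$ good, and put
$$C_\gamma=\bigcup_n K_{s_n\gamma}.$$
Every finite set with maximum γ lies in some $s_n\gamma$, so the recursion continues. Let $\mathcal C=\{C_\gamma:\gamma<\omega_1\}$.

Initial segments of good sets are good. Hence, for good $t$ and $\beta\le\max t$,
$$K_t\subset C_\beta\ \text{ if }\beta\in t,\qquad K_t\cap C_\beta=\varnothing\ \text{ if }\beta\notin t.\tag{2}$$

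*It is a VČ class.* Let $\beta<\gamma$, and let $s_n$ be the sets used at stage γ. By (2), $C_\beta\cap C_\gamma$ is the union of the $K_{s_n\gamma}$ with $\beta\in s_n$. Since the $s_n$ increase, the sets $C_\beta\cap C_\gamma$, $\beta<\gamma$, form a chain.

If a three-point set were shattered, three members of $\mathcal C$ would cut out its three pairs. Let $C_\gamma$ be the one with the largest index. Its intersections with the other two would not be nested, a contradiction.

*It determines a probability.* By (2), every finite intersection of members of $\mathcal C$ contains a Cantor set. Each $C_\gamma$ lies in $A_\gamma$ or in $A_\gamma^c$. So the Borel sets that contain such a finite intersection form an ultrafilter of Borel sets, and it contains no singleton. Its indicator μ is a finitely additive probability. Any μ′ giving mass 1 to every $C_\gamma$ gives mass 1 to every member of the ultrafilter. Hence $M(\mu)=\{\mu\}$.

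By compactness of $[0,1]$, there is a point $z$ all of whose open neighborhoods have mass 1. The sets $\{x:0<|x-z|<1/n\}$ have mass 1 and decrease to $\varnothing$. So μ is strongly finitely additive.

*It is almost surely countable.* Fix β. If $\max t\ge\beta$, put $s=t\cap\beta$ and $\delta=\min(t\setminus\beta)$. By (1), $K_t\subset K_{s\delta}\subset R_{s,\beta}$. Thus every $C_\gamma$ with $\gamma\ge\beta$ lies in $\bigcup_{s\subset\beta}R_{s,\beta}$, a countable union of $P_\beta$-null sets. This proves Theorem 3. □

The last example shows that "strongly" cannot be replaced by "purely" in Theorem 2.

**Example 2.C.** Suppose that there is a Luzin set. Identify $\mathbb N^{\mathbb N}$ with the irrationals in $[0,1]$, and let $X$ be a Luzin set of cardinality $\aleph_1$ with its relative Borel σ-field. After countably many points are deleted, every non-empty open subset of $X$ is uncountable.

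Take a dense sequence $x_1,x_2,\ldots$ in $X$. Let $\rho_j$ be a $\{0,1\}$-valued finitely additive probability giving mass 1 to all co-countable sets and all open neighborhoods of $x_j$. Put $\mu=\sum_j2^{-j}\rho_j$. For each $m$, the sets $\{x:0<\min_{j\le m}|x-x_j|<1/n\}$ decrease to $\varnothing$ and have mass at least $1-2^{-m}$. So μ is purely finitely additive.

By the Baire property, every measurable subset of $X$ differs from an open subset of $X$ by a countable set. The null sets are therefore exactly the countable sets. In particular, μ is not strongly finitely additive.

Well-order $X$ in type $\omega_1$, and let $\mathcal C$ consist of the proper initial segments. This is a chain, so it is a VČ class. Every $\mu'\in M(\mu)$ vanishes on all countable sets. Hence $|\mu(A)-\mu'(A)|=1$ never occurs. □

## 3. Discussion

The proof of Theorem 1 uses pure finite additivity only to place each point in a null set. The rest of the work is to find a sequence of disjoint null sets on which μ can be imitated. Example 2.B shows that learnability of $\mathcal C$ is not enough for this. Under any countably additive law, that class is countable off a null set, so the uniform law of large numbers applies to it with no measurability difficulty.

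The statement under study is due to Stinchcombe [14], who was extending a result of Al-Najjar [1]. We know of no proof of it other than the argument in [14]. Counting ultrafilters, and moving the mass of each cell of a finite partition to one point, are both ideas used there. The use of almost disjoint sets to find a null set is standard, as in Whitley [15].

Lemma 4.3 is in the spirit of the bounded alternation argument of Hrushovski and Pillay [7, Proposition 2.6]. Lemma 4.4 is an elementary relative of the sequential approximation theorems of Bourgain, Fremlin and Talagrand [4], Simon [13] and Gannon [6].

The good sets in Example 2.B adapt the construction, by Bays, Ben-Neria, Kaplan and Simon, of a cofinal VČ family of finite subsets of $\omega_1$ [2, Theorem 3.8]. Their Proposition 3.3 obtains shattered sets from the cardinals $\aleph_n$, much as we do in §4.4, and their Corollary 3.9 is an analogous independence result. The chain in Example 2.C is that of Durst and Dudley [5].

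We do not know whether ZFC alone refutes the unrestricted statement when μ is only assumed to be purely finitely additive.

## 4. Proof

The steps are these.

4.1 Obtain the conclusion from a suitable sequence of null sets.

4.2 Find such a sequence for countable classes.

4.3 Find one for separable VČ classes, completing Theorem 1.

4.4 Find one under the hypotheses of Theorem 2.

Throughout, $\mathcal F^+=\{E\in\mathcal F^\circ(\mathcal C):\mu(E)>0\}$.

**4.1. Null Nets.** A **null net** is a sequence of disjoint null sets $B_1,B_2,\ldots$ such that each $E\in\mathcal F^+$ meets all but finitely many of them.

Regard $\mathbb N=\{1,2,\ldots\}$ as a binary tree in which $n$ has children $2n$ and $2n+1$. Its branches are uncountably many infinite sets with pairwise finite intersections. We will combine them with the following observation.

(N) In a family of measurable sets with pairwise null intersections, all but countably many are null.

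Indeed, at most $k$ of the sets can have mass $1/k$ or more.

**Lemma 4.1.** *If there is a null net, the conclusion of Theorem 1 holds. If μ is also non-atomic, so does the conclusion of Corollary 1.1.*

*Proof.* The set $M(\mu)$ is cut out of $\Delta^{fa}$ by closed linear conditions, so it is compact and convex.

For $T\subset\mathbb N$, put $B_T=\bigcup_{n\in T}B_n$. By (N), $B_b$ is null for some branch $b$. Passing to a subsequence, we may assume that $B_{\mathbb N}$ is null and that every $B_n$ is non-empty.

For a free ultrafilter $\mathbb U$ on $\mathbb N$, consider the following closed conditions on $\nu\in\Delta^{fa}$:
$$\nu(E)=\mu(E)\quad(E\in\mathcal F^\circ(\mathcal C)),\qquad\qquad\nu(B_T)=1\quad(T\in\mathbb U).$$
Any finitely many of them can be satisfied. The sets $E$ involved generate a finite partition of $X$, and the sets $T$ involved have infinite intersection. Choose $n$ in that intersection so large that $B_n$ meets each cell of positive mass. Then put the mass of each such cell $D$ on one point of $D\cap B_n$.

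By compactness, some $\mu_{\mathbb U}\in M(\mu)$ satisfies all the conditions. It has $\mu_{\mathbb U}(B_T)=1$ for $T\in\mathbb U$, and hence $\mu_{\mathbb U}(B_T)=0$ for $T\notin\mathbb U$. So the $2^{2^\omega}$ free ultrafilters on $\mathbb N$ [11] give distinct probabilities. Each is strongly finitely additive, because $B_{\{n,n+1,\ldots\}}\downarrow\varnothing$. The $2^\omega$ distinct sets $B_T$, $T\in\mathbb U$, have μ-mass 0 and $\mu_{\mathbb U}$-mass 1.

If μ is non-atomic, choose $D\subset X\setminus B_{\mathbb N}$ with $\mu(D)=a$. The $2^\omega$ sets $D\cup B_T$, $T\notin\mathbb U$, have μ-mass $a$ and $\mu_{\mathbb U}$-mass 0. □

**4.2. Countable Classes.** From now on, μ is purely finitely additive. Each point $x$ then lies in a null set $Z_x$. To see this, take $E_n\downarrow\varnothing$ with $\mu(E_n)\ge1-1/k$. Some $E_n^c$ contains $x$, and it has mass at most $1/k$. Intersect these sets over $k$.

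**Lemma 4.2.** *If $\mathcal C$ is countable, there is a null net.*

*Proof.* List $\mathcal F^+$ as $F_1,F_2,\ldots$, allowing repetitions. Suppose that $B_1,\ldots,B_{n-1}$ have been chosen, and let $N$ be their union. As $N$ is null, we can pick $x_i\in F_i\setminus N$ for each $i\le n$. Put $B_n=(Z_{x_1}\cup\cdots\cup Z_{x_n})\setminus N$. □

This proves Theorem 1 for countable classes.

**4.3. Separable VČ Classes.** Let $\mathcal C$ be a non-empty class that shatters no set of $d+1$ points. Sauer's lemma [12] says that $\mathcal C$ has at most $(k+1)^d$ traces on any $k$ points. Let $\mathcal F_r$ be the class of Boolean combinations of $r$ members of $\mathcal C$, repetitions allowed. Put
$$\mathcal E_r=\{E\in\mathcal F_r:\mu(E)\ge1/r\},$$
so that $\mathcal F^+=\bigcup_r\mathcal E_r$. We need a bound on traces and an averaging fact.

(T) $\mathcal F_r$ has at most $2^{2^r}(k+1)^{dr}$ traces on any $k$ points.

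(A) Among any $E_1,\ldots,E_m\in\mathcal E_r$, there are at least $m/r$ whose intersection has positive mass.

Fact (T) is immediate from Sauer's lemma. For (A), the simple function $\sum_i1_{E_i}$ has mean at least $m/r$. So it is at least $m/r$ on some cell of positive mass in the partition generated by the $E_i$.

The next lemma is the only place where separability is used.

**Lemma 4.3.** *If $\mathcal C$ is a separable VČ class and $N$ is null, then some countable set $Y(N)\subset X\setminus N$ meets every member of $\mathcal F^+$.*

*Proof.* Suppose not. Since a countable union of countable sets is countable, there is an $r$ such that every countable subset of $X\setminus N$ is missed by a member of $\mathcal E_r$. Let $\mathcal C_0$ witness separability. Choose $E_1,E_2,\ldots\in\mathcal E_r$ in turn so that
$$D\in\mathcal F^\circ(\mathcal C_0\cup\{E_1,\ldots,E_{j-1}\})\ \text{ and }\ D\not\subset N\quad\Longrightarrow\quad D\setminus E_j\not\subset N.\tag{3}$$
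To do so, pick a point of $D\setminus N$ for each of these countably many $D$, and let $E_j$ miss those points.

Fix $k$, put $n=2^k$, and list the subsets of $\{1,\ldots,k\}$ as $t_1,\ldots,t_n$. Property (3) passes to subsequences. So by (A) we may assume that $E_1\cap\cdots\cap E_n\not\subset N$. Write $D_j=E_1\cap\cdots\cap E_j$ and $D_0=X$.

Start with $V_1=\cdots=V_k=X$. We shrink these sets within $\mathcal F^\circ(\mathcal C_0)$ in steps $j=n,n-1,\ldots,1$, arranging that $V_i\cap D_j\not\subset N$ for every $i$ at the start of step $j$.

At step $j$, choose points $x_i\notin N$ with
$$x_i\in V_i\cap D_j\ \text{ for }i\in t_j,\qquad x_i\in(V_i\cap D_{j-1})\setminus E_j\ \text{ for }i\notin t_j.$$
The second choice is possible by (3). By separability, some $E_j'\in\mathcal F_r\cap\mathcal F^\circ(\mathcal C_0)$ agrees with $E_j$ on $x_1,\ldots,x_k$. Replace $V_i$ by $V_i\cap E_j'$ if $i\in t_j$, and by $V_i\setminus E_j'$ otherwise. The new $V_i\cap D_{j-1}$ contains $x_i$, so the process continues.

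At the end, pick $v_i\in V_i$. Then $v_i\in E_j'$ exactly when $i\in t_j$. So $\mathcal F_r$ has $2^k$ traces on $k$ points, which contradicts (T) for large $k$. □

**Lemma 4.4.** *If $\mathcal C$ is a separable VČ class, there is a null net.*

*Proof.* Let $Y$ be the smallest set that contains $Y(\bigcup_{y\in s}Z_y)$ for every finite $s\subset Y$, including $s=\varnothing$. It is countable and non-empty. List it as $y_1,y_2,\ldots$, and put $N_n=Z_{y_1}\cup\cdots\cup Z_{y_n}$. Call a subset of $Y$ **large** if it lies in no $N_n$. By construction, $E\cap Y$ is large for every $E\in\mathcal F^+$.

Call a class **anchored** if there are countably many large sets $L_1,L_2,\ldots$ such that each member of the class contains one of them. It suffices to show that $\mathcal F^+$ is anchored. For then, since $Y\subset\bigcup_nN_n$, we can choose $k_1<k_2<\cdots$ so that $B_n=N_{k_{n+1}}\setminus N_{k_n}$ meets each of $L_1,\ldots,L_n$. These sets form a null net.

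A countable union of anchored classes is anchored. So suppose that some $\mathcal E_r$ is not. A **cylinder** is a class $\{E\in\mathcal E_r:E\cap s=t\}$ with $s\subset Y$ finite and $t\subset s$. There are countably many cylinders, so removing all the anchored ones from $\mathcal E_r$ leaves a non-empty class $\mathcal E$. For any cylinder $\mathcal W$ that meets $\mathcal E$,
$$Y\cap\bigcap\{E:E\in\mathcal W\cap\mathcal E\}\ \text{ is not large.}\tag{4}$$
Otherwise $\mathcal W\cap\mathcal E$ would be anchored. Since $\mathcal W\setminus\mathcal E$ is anchored too, $\mathcal W$ would have been removed.

Suppose that $E_1,\ldots,E_m\in\mathcal E$ have distinct traces on a finite $s\subset Y$. These traces define $m$ cylinders, and a single $N_n$ contains the $m$ corresponding sets in (4). By (A), some $y\in Y\setminus N_n$ lies in at least $m/r$ of the $E_i$. Since $y\notin N_n$, each of the $m$ cylinders also has a member in $\mathcal E$ that omits $y$. Thus $\mathcal E$ has at least $(1+1/r)m$ traces on $s\cup\{y\}$.

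Starting from $s=\varnothing$ and $m=1$, we obtain at least $(1+1/r)^k$ traces on $k$ points, for every $k$. This contradicts (T). □

Lemmas 4.1, 4.2 and 4.4 prove Theorem 1 and Corollary 1.1.

**4.4. Arbitrary VČ Classes.** We use Kuratowski's free set theorem [10], and include its proof.

**Lemma 4.5.** *Let $G$ have cardinality at least $\aleph_m$, and let $f$ assign a countable set to each finite subset of $G$. Then some $H\subset G$ with $m$ elements satisfies $g\notin f(H\setminus\{g\})$ for all $g\in H$.*

*Proof.* The case $m=0$ is trivial. For $m\ge1$, take $J\subset G$ of cardinality $\aleph_{m-1}$. Choose $g\in G$ outside $J$ and outside $f(s)$ for every finite $s\subset J$. Apply the case $m-1$ to $J$ and the map $s\mapsto f(s\cup\{g\})$, and add $g$ to the resulting set. □

**Lemma 4.6.** *Under the hypotheses of Theorem 2, there is a null net.*

*Proof.* As μ is strongly finitely additive, there is a measurable $h:X\to\mathbb N$ with null fibers. Call $D\subset X$ **unbounded** if $h(D)$ is infinite. Sets of positive mass are unbounded.

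The space of strictly increasing maps $g:\mathbb N\to\mathbb N$ is homeomorphic to $\mathbb N^{\mathbb N}$, so it contains a Luzin set $G$ of cardinality $\aleph_{\omega+1}$. For each $g\in G$, (N) gives distinct branches $b_1,b_2,\ldots$ with every $h^{-1}(g(b_n))$ null. Delete a finite part of each $b_n$ to make them disjoint, and put $B_{g,n}=h^{-1}(g(b_n))$.

Suppose that none of these sequences is a null net. Then for each $g\in G$ there is an $E_g\in\mathcal F^+$ that misses some $B_{g,n}$. We claim that
$$D\text{ unbounded}\quad\Longrightarrow\quad D\setminus E_g\text{ is unbounded for all but countably many }g\in G.\tag{5}$$
The maps that send infinitely many whole levels of the binary tree into $h(D)$ form a dense $G_\delta$ set. This set contains all but countably many $g\in G$. For such $g$, every $D\cap B_{g,n}$ is unbounded, because $b_n$ meets all but finitely many levels. This proves (5).

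Choose $r$ so that $G_r=\{g\in G:E_g\in\mathcal E_r\}$ has cardinality $\aleph_{\omega+1}$. For finite $s\subset G_r$, let $f(s)$ consist of the exceptions in (5) for all unbounded $D$ in the finite field generated by $\{E_g:g\in s\}$. Each $f(s)$ is countable.

Fix $k$, and take $H\subset G_r$ with $r2^k$ elements as in Lemma 4.5. By (A), there are $2^k$ distinct elements $g(t)\in H$, indexed by the sets $t\subset\{1,\ldots,k\}$, such that $\bigcap_tE_{g(t)}$ has positive mass.

For each $i\le k$, start with the unbounded set $\bigcap_{t\ni i}E_{g(t)}$, and subtract the sets $E_{g(t)}$ with $i\notin t$ one at a time. Each subtraction leaves an unbounded set, because $g(t)\notin f(H\setminus\{g(t)\})$. Pick $x_i$ in what remains. Then $x_i\in E_{g(t)}$ exactly when $i\in t$, which contradicts (T) for large $k$. □

Lemmas 4.1 and 4.6 prove Theorem 2.
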